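# THE DEPTH OF GENERALIZED CLIQUE AND ANTIWEB INEQUALITIES FOR GOMORY–CHVÁTAL CUTS AND SPLIT CUTS

Claude

*Autonomous unpublished manuscript*

**Abstract.** Müller and Schulz derived the generalized $(k,s,q)$-antiweb inequalities of the transitive packing polytope by integer rounding, and they bounded the depth from below for generalized cliques with $q=2$. We strengthen these inequalities and remove the side conditions needed for their validity. For the original antiwebs, under the assumption that every edge inside the antiweb contains at least $q$ of $k$ chosen representatives, we show that the depth is $\log(s/q)/\log(q/(q-1))$ up to an additive error $O(q)$. The same estimate holds if all split cuts are admitted. Both depths are therefore $\Theta(q\log(s/q))$, uniformly for $s>q\ge2$. For generalized $(k,q)$-cliques satisfying the same assumption, we determine the Gomory–Chvátal depth exactly if $q\le8$ or $k<2q$, and the split depth exactly if $q=2$ or $k<2q$. The results also correct the published depth bound for $q\ge3$.

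**Key words.** polyhedral combinatorics, transitive packing, independence system, Gomory–Chvátal cut, split cut, rank

**AMS subject classifications.** 90C57, 90C27, 90C10

## 1. Introduction

Many packing problems of combinatorial optimization can be written in the form

$$
\begin{aligned}
\text{maximize}\quad & cx\\
\text{subject to}\quad & x(H)-x(\operatorname{tr}(H))\le |H|-1\quad\text{for all } H\in\mathcal H,\\
& x\in\{0,1\}^N,
\end{aligned}\tag{1.1}
$$

where $(N,\mathcal H)$ is a hypergraph and $\operatorname{tr}(H)\subseteq N\setminus H$. This is the *transitive packing problem* of Müller and Schulz [12]. Its special cases include node packing, independence systems, acyclic subdigraphs, and clique partitioning. Extending work of Euler, Jünger, and Reinelt [7] and Laurent [11], Müller and Schulz introduced the *generalized $(k,s,q)$-antiweb inequalities*, which contain their generalized cycle, clique, and antihole inequalities. Their Theorem 4.18 asserts that these inequalities are valid and have cutting plane proofs of depth at most $\lceil\log_2(s-1)\rceil+1$. Their Theorem 4.12 gives the lower bound $\log_2k-1$ for generalized cliques with $q=2$.

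For graphs, lower bounds of this kind go back to Chvátal [2], and Hartmann [9] showed that a clique inequality on $k$ nodes has depth exactly $\lceil\log_2(k-1)\rceil$. Other classes of graphs are treated in [10]. Chvátal, Cook, and Hartmann [3] developed the general method of following a fractional point through the rounds and applied it to packing and covering problems; see also [13].

Less is known about split cuts [4], which include Gomory's mixed-integer cuts. The closest result is due to Bodur, Del Pia, Dey, and Molinaro [1]. They prove that one round of split cuts shrinks a packing set containing the unit vectors by a factor of at most $2$, and that this factor is best possible. For generalized antiwebs, this yields a lower bound of about $\log_2(s/q)$. Another technique uses half-integral points [5, 6]. In the model polytope studied below, no half-integral point outside the integer hull survives $q-1$ rounds.

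Our main purpose is to determine both depths for all values of the parameters. Section 2 fixes the notation. In section 3, we derive a stronger form of the antiweb inequalities that needs no assumption on how the edges intersect. Section 4 contains the main result, Theorem 4.1. It concerns *clean* antiwebs, in which every edge inside the antiweb contains $q$ of $k$ chosen representatives; this extends the hypothesis of [12, Theorem 4.12]. For these we prove

$$
\Lambda-Cq\ \le\ \text{split depth}\ \le\ \text{depth}\ \le\ \Lambda+q+1,
\qquad \Lambda=\frac{\log(s/q)}{\log(q/(q-1))},
$$

with an absolute constant $C$, and we obtain exact values in several ranges. As $\Lambda$ is of order $q\log(s/q)$, we gain a factor of order $q$ over [1]. The bound "depth $\ge\Lambda$" is a routine use of the method of [3]. The new lower bounds are those for split cuts, whose proof uses an entropy potential, and the exact values. Special polytopes are discussed in section 5.

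It follows that the depth bound in [12, Theorem 4.18] fails for every $q\ge3$ once $s$ is large. That bound rests on an estimate made in [12] only for $q=2$. The validity of the inequalities is not affected.

## 2. Closures and depth

Let $K$ be a rational polytope. Its *Gomory–Chvátal closure* $K'$ consists of the points $x\in K$ with $wx\le\lfloor\max_{y\in K}wy\rfloor$ for all integral vectors $w$. For an integral vector $w$ and an integer $\beta$, we say that $x$ *survives the split* $(w,\beta)$ in $K$ if

$$
x\in\operatorname{conv}\{y\in K: wy\le\beta\ \text{ or }\ wy\ge\beta+1\}.
$$

The *split closure* $K^*$ is the set of points that survive every split. A point $x\in K$ needs to be tested only when $\beta<wx<\beta+1$. The pairs $(w,\beta)$ and $(-w,-\beta-1)$ define the same split.

Both closures are rational polytopes [15, 4]. We write $K^{(t)}$ and $K^{[t]}$ for the result of $t$ rounds of the first and the second, respectively. Both operations are monotone and keep the integer hull, and $K^{[t]}\subseteq K^{(t)}$.

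Let $P\subseteq[0,1]^N$ be the linear relaxation of (1.1). The *depth* of an inequality is the least $t$ for which it is valid for $P^{(t)}$. Its *split depth* is the least $t$ for which it is valid for $P^{[t]}$. A set $K\subseteq\mathbb R^n_+$ is *down-closed* if $0\le y\le x\in K$ implies $y\in K$. The following facts are standard; for (ii), compare [1, Theorem 3].

**Lemma 2.1.** *Let $K$ and $\tilde K$ be rational polytopes.*

(i) *If $v$ is integral and $K\times\{v\}\subseteq\tilde K$, then $K^{(t)}\times\{v\}\subseteq\tilde K^{(t)}$ and $K^{[t]}\times\{v\}\subseteq\tilde K^{[t]}$.*

(ii) *If $K$ is down-closed, then so are $K'$ and $K^*$.*

*Proof.* For (i), an integral linear function restricts on $K\times\{v\}$ to an integral linear function plus an integer. For (ii), let a hat denote setting one fixed coordinate to zero. Then $w\hat y=\hat wy$, and $y\in K$ implies $\hat y\in K$. Hence the defining condition for $\hat x$ and $w$ follows from that for $x$ and $\hat w$. Convexity gives the claim. ∎

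Throughout, $q\ge2$ is an integer, and we put

$$
r:=q-1,\qquad \theta:=q/r,\qquad \Lambda:=\log_\theta(s/q)\quad(s\ge q).
$$

Note that $1/q\le\ln\theta\le1/r$. We define

$$
m_0:=q,\qquad m_{t+1}:=\lceil\theta m_t\rceil-1,\qquad D(s,q):=\min\{t:m_t\ge s\}.
$$

This recursion is implicit in the proof of [12, Theorem 4.9]. For $q=2$ it gives $m_t=2^t+1$ and $D(s,2)=\lceil\log_2(s-1)\rceil$.

**Lemma 2.2.** *We have $m_t=q+t$ for $0\le t\le r$, and $D(s,q)\le\min\{s-q,\ \Lambda+q\}$.*

*Proof.* The increment $m_{t+1}-m_t=\lceil m_t/r\rceil-1$ is at least $1$, and it equals $1$ while $m_t\le2r$. Furthermore, $m_{t+1}-r\ge\theta(m_t-r)$ and $m_{r-1}=2r$. Thus $m_t>r\theta^{t-r+1}$ for $t\ge r-1$. Since $\log_\theta(s/r)=\Lambda+1$, we get $D(s,q)\le r-1+\lceil\Lambda+1\rceil\le\Lambda+q$. ∎

## 3. Valid inequalities

We separate the edges of an antiweb from the conditions imposed on them in [12, Definition 4.17].

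**Definition 3.1.** *Let $k\ge s\ge q$, and let $J_\ell:=\{\ell,\dots,\ell+s-1\}$ for $\ell=1,\dots,k$, with indices taken cyclically. A* $(k,s,q)$-family *assigns an edge $H^\ell_I\in\mathcal H$ to each $\ell$ and each $q$-element set $I\subseteq J_\ell$. Put $W^\ell:=\bigcup_IH_I^\ell$ and $W:=\bigcup_\ell W^\ell$. The family is a* generalized $(k,s,q)$-antiweb *if the following hold.*

(A1) *There are disjoint nonempty sets $N_1,\dots,N_k$ with $N_i\subseteq H_I^\ell$ whenever $i\in I$.*

(A2) *For each $\ell$ and each $u\in W^\ell$, the sets $I$ with $u\in H^\ell_I$ have a common index.*

(A3) *Every node lies in at most $s$ of the sets $W^\ell$.*

(A4) *No set $\operatorname{tr}(H_I^\ell)$ meets $W$.*

*If, in addition, $s=k$ and the edges do not depend on $\ell$, it is a* generalized $(k,q)$-clique.

Let $\tilde n(u)$ be the number of pairs $(\ell,I)$ with $u\in\operatorname{tr}(H^\ell_I)$. The generalized antiweb inequality of [12, Theorem 4.18] is

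$$
x(W)-\sum_{u\notin W}\left\lceil\frac{\tilde n(u)}s\right\rceil x_u\ \le\ |W|-\left\lceil\frac{k(s-r)}s\right\rceil.\tag{3.1}
$$

For a generalized clique, this is the inequality of [12, Theorem 4.9].

We replace multiplicities by transversal numbers. For a node $u$, let $A_\ell(u)\subseteq J_\ell$ be a smallest set that meets every $I$ with $u\in H^\ell_I$. Let $B_\ell(u)\subseteq J_\ell$ be a smallest set that meets every $I$ with $u\in\operatorname{tr}(H_I^\ell)$. Put

$$
a_u:=\Big\lceil\frac1s\sum_\ell|A_\ell(u)|\Big\rceil,\qquad b_u:=\Big\lceil\frac1s\sum_\ell|B_\ell(u)|\Big\rceil .
$$

**Theorem 3.2.** *For every $(k,s,q)$-family, the inequality*

$$
\sum_{u\in N}a_u(1-x_u)+\sum_{u\in N}b_ux_u\ \ge\ \left\lceil\frac{k(s-r)}s\right\rceil\tag{3.2}
$$

*is valid for the transitive packing polytope and has depth at most $D(s,q)+1$. If $s$ divides $kr$, its depth is at most $D(s,q)$. For a generalized antiweb, (3.2) and $x\ge0$ imply (3.1).*

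*Proof.* Fix $\ell$. For $i\in J_\ell$, define the integral affine function

$$
f_i(x):=\sum_{u:\,i\in A_\ell(u)}(1-x_u)+\sum_{u:\,i\in B_\ell(u)}x_u,
$$

and write $f(J):=\sum_{i\in J}f_i$. We claim that $f(J)\ge|J|-r$ holds on $P^{(t)}$ whenever $J\subseteq J_\ell$ and $q\le|J|\le m_t$.

Let $|I|=q$. Then $f(I)$ contains the term $1-x_u$ for each $u\in H_I^\ell$ and the term $x_u$ for each $u\in\operatorname{tr}(H^\ell_I)$. All its terms are nonnegative on $P$, so the constraint of $H_I^\ell$ gives $f(I)\ge1$. This is the case $t=0$.

Now let $m_t<|J|\le m_{t+1}<\theta m_t$. As in [12], we average over the $m_t$-element subsets of $J$. This shows that, on $P^{(t)}$,

$$
f(J)\ge|J|-\frac{r|J|}{m_t}>|J|-q.
$$

Rounding proves the claim for $t+1$.

Hence $f(J_\ell)\ge s-r$ holds after $D(s,q)$ rounds. We sum over $\ell$, divide by $s$, and raise the coefficients of the nonnegative terms $1-x_u$ and $x_u$ to $a_u$ and $b_u$. One more round gives (3.2). It is not needed if $k(s-r)/s$ is an integer.

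For a generalized antiweb, (A2) and (A3) give $a_u=1$ for $u\in W$, and clearly $a_u=0$ otherwise. By (A4), $b_u=0$ on $W$. Finally, $\sum_\ell|B_\ell(u)|\le\tilde n(u)$. ∎

The gain in the coefficients can be large. If a node is a transitive element of every edge of a generalized $(k,q)$-clique, its coefficient drops from $\binom kq$ to $k-q+1$.

## 4. Lower bounds

Further edges inside $W$ may shorten a cutting plane proof, so a lower bound requires some assumption on them. We call a generalized antiweb *clean* if there are representatives $u_i\in N_i$ such that every $H\in\mathcal H$ with $H\subseteq W$ contains at least $q$ of $u_1,\dots,u_k$. By (A1), this holds whenever the only edges inside $W$ are those of the antiweb. For generalized $(k,2)$-cliques, it follows from the hypothesis of [12, Theorem 4.12].

**Theorem 4.1.** *There is an absolute constant $C$ with the following property. Consider a clean generalized $(k,s,q)$-antiweb, and let $\delta$ and $\delta^*$ be the depth and the split depth of either (3.1) or (3.2).*

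(i) *We have $\Lambda\le\delta\le D(s,q)+1\le\Lambda+q+1$.*

(ii) *We have $\max\{\Lambda-Cq,\ r(s-q)/s\}\le\delta^*\le\delta$. Both $\delta$ and $\delta^*$ are $\Theta(q\log(s/q))$, uniformly for $s>q\ge2$.*

(iii) *If $q=2$, then $\delta^*\ge D(s,2)$. If $q\le8$ and $s\ge2q-1$, then $\delta\ge D(s,q)$.*

(iv) *For a generalized $(k,q)$-clique, $\delta=D(k,q)$ if $q\le8$ or $k<2q$, and $\delta^*=D(k,q)$ if $q=2$ or $k<2q$.*

For example, the sequence $m_t$ for $q=3$ begins $3,4,5,7,10,14,20$. A clean generalized $(15,3)$-clique inequality thus has depth $6$, whereas $\lceil\log_214\rceil+1=5$.

The proof is given in section 4.4. It reduces to the model polytope

$$
Q=Q(n,r):=\{x\in[0,1]^n: x(I)\le r\text{ for all } I\subseteq[n]\text{ with }|I|=r+1\},
$$

where $[n]=\{1,\dots,n\}$. Its integer hull is $Q_{\mathrm I}=\{x\in[0,1]^n:x([n])\le r\}$. All the polytopes $Q^{(t)}$ and $Q^{[t]}$ are down-closed and contain $Q_{\mathrm I}$. The statements in sections 4.1–4.3 hold for every $n$.

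### 4.1. Gomory–Chvátal cuts

We begin with the half-integral argument of [3] and [5, Lemma 5].

**Lemma 4.2.** *If $0\le t\le r-1$ and $x\in\{0,\frac12,1\}^n$ has at most $r-1-t$ entries equal to $1$, then $x\in Q^{[t]}$.*

*Proof.* For $t=0$, any $q$ entries sum to at most $(q+r-1)/2=r$. Let $t\ge1$ and $\beta<wx<\beta+1$. Then $wx=\beta+\frac12$, and there is an $i$ with $x_i=\frac12$ and $w_i\ne0$. Changing $x_i$ to $0$ and to $1$ gives two points of $Q^{[t-1]}$, one on each side of the split, with midpoint $x$. ∎

**Lemma 4.3.** *Suppose that $\mu\mathbf 1\in Q^{(t)}$, that $0<\lambda\le\mu$, and that*

$$
\lambda\big(\lceil(\beta+1)/\mu\rceil-1\big)\le\beta\quad\text{for all integers }\beta\ge r.
$$

*Then $\lambda\mathbf 1\in Q^{(t+1)}$. In particular, $\theta^{-t-1}\mathbf 1\in Q^{(t)}$ for all $t$.*

*Proof.* Let $w$ be integral, and let $\beta$ be its maximum over $Q^{(t)}$, rounded down. We must show that $\lambda w([n])\le\beta$. Since $Q^{(t)}$ is down-closed, we may assume $w\ge0$. If $w$ has at most $r$ nonzero entries, then $w([n])\le\beta$. Otherwise $\beta\ge r$, and $\mu w([n])<\beta+1$ gives $w([n])\le\lceil(\beta+1)/\mu\rceil-1$. The hypothesis now applies.

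The last assertion follows because $\theta^{-1}\mathbf 1\in Q$ and $\lambda=\mu/\theta$ always satisfies the hypothesis. ∎

**Proposition 4.4.** *If $q\le8$ and $t\ge r-1$, then $(r/m_t)\mathbf 1\in Q^{(t)}$.*

*Proof.* For $t=r-1$ the point is $\frac12\mathbf 1$, and Lemma 4.2 applies. Let $m=m_t\ge2r$ and $j=\lceil m/r\rceil-1$, so that $m_{t+1}=m+j$. By Lemma 4.3, it suffices to verify

$$
r\big(\lceil(\beta+1)m/r\rceil-1\big)\le\beta(m+j)\quad\text{for }\beta\ge r.\tag{4.1}
$$

For $\beta=r$ this is an equation, so let $\beta\ge r+1$. The left-hand side is the largest multiple of $r$ strictly below $(\beta+1)m$. Therefore (4.1) follows from

$$
\beta j\ge m-\gcd(m,r).\tag{4.2}
$$

If $r$ divides $m$, then $m-r=rj$, and (4.2) holds. Otherwise $j\ge2$ and $m\le jr+r-1$, so (4.2) holds if $j\ge r-2$. Only the following terms of the sequences remain.

| $r$ | $m$ |
|---|---|
| 5 | 11, 13 |
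| 6 | 13, 15, 17, 19, 22 |
| 7 | 15, 17, 19, 23, 26, 29, 33 |

For these, (4.2) holds except when $(r,m,\beta)$ is $(6,17,7)$, $(7,19,8)$, or $(7,26,8)$. In these three cases, (4.1) reads $132\le133$, $168\le168$, and $231\le232$. ∎

### 4.2. Split cuts: Two elementary moves

For split cuts it is not enough to find one point beyond the split. We must write the given point as a convex combination of points on the two sides. The first move does so at small $\ell_1$-distance. Its proof uses the function behind Gomory's mixed-integer cut [8].

**Lemma 4.5.** *Let $x\in[0,1]^n$, let $w$ be integral, and let $wx=\beta+p$ with $\beta\in\mathbb Z$ and $0<p<1$. There is a vector $d$, supported on the support of $w$, with $wd=1$ and $\|d\|_1\le1$, such that*

$$
x^+:=x+(1-p)d,\qquad x^-:=x-pd\tag{4.3}
$$

*lie in $[0,1]^n$. Thus $wx^+=\beta+1$, $wx^-=\beta$, and $x=px^++(1-p)x^-$.*

*Proof.* By complementing variables, we may assume $w\ge0$. Put $\pi_i:=\min\{x_i/p,\ (1-x_i)/(1-p)\}$ and

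$$
\alpha:=\sum_{x_i\le p}w_ix_i,\qquad \alpha':=\sum_{x_i>p}w_i(1-x_i).
$$

Since $\alpha-\alpha'\equiv p\pmod 1$, we have $\alpha\ge p$ or $\alpha'\ge1-p$. Hence $w\pi=\alpha/p+\alpha'/(1-p)\ge1$. Set $d_i:=\pi_i/(w\pi)$ if $w_i>0$, and $d_i:=0$ otherwise. Then $0\le d\le\pi$, so $x^\pm\in[0,1]^n$, and $\|d\|_1\le wd=1$. ∎

By induction, every $x\in[0,1]^n$ with $x(I)\le r-t$ for all $q$-element sets $I$ lies in $Q^{[t]}$. In particular,

$$
\frac{r-t}q\,\mathbf 1\in Q^{[t]}\quad\text{for }0\le t\le r.\tag{4.4}
$$

The second move uses a point of the integer hull on one side of the split.

**Lemma 4.6.** *Let $\mu\mathbf 1\in Q^{[t]}$. Then $\lambda\mathbf 1\in Q^{[t+1]}$ in each of the following cases:*

(a) *$0<\mu\le1/r$ and $\lambda=\mu/\theta$;*

(b) *$r=1$, $\mu=1/m$, and $\lambda=1/(2m-1)$ for an integer $m\ge2$.*

*Proof.* Put $x=\lambda\mathbf 1$ and $y=\mu\mathbf 1$, and let $\beta<wx<\beta+1$. We may assume $\beta\ge0$. If $wy\ge\beta+1$, then $x$ survives as a convex combination of $0$ and $y$. So let $wy<\beta+1$.

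In case (a), $\theta\beta<wy<\beta+1$ gives $\beta+1\le r$. In case (b), $\beta(2m-1)<w([n])\le(\beta+1)m-1$ gives $\beta=0$ and $wy\le(m-1)/m$. Thus $\beta+1\le r$ in both cases.

Let $S:=\{i:w_i>0\}$, $\zeta:=\min\{1,r/|S|\}$, and $z:=\zeta\chi^S\in Q_{\mathrm I}$. If $\zeta=1$, then $wz=w(S)$ is an integer greater than $\beta$. If $\zeta<1$, then $wz\ge r$. In either case, $wz\ge\beta+1$. Put

$$
\varepsilon:=\min\{1-\lambda/\mu,\ \lambda/\zeta\},\qquad v:=\frac{x-\varepsilon z}{1-\varepsilon}.
$$

Then $0\le v\le y$, so $v\in Q^{[t]}$, and $x=\varepsilon z+(1-\varepsilon)v$. It remains to show that $wv\le\beta$.

If $\varepsilon=\lambda/\zeta$, then $v$ vanishes on $S$, and $wv\le0$. Otherwise $\varepsilon=1-\lambda/\mu<\lambda/\zeta$ and $v=y-(\mu/\lambda-1)z$. In case (a), we then have $\zeta<q\lambda\le1$. Hence $wz\ge r$ and $wv\le wy-1<\beta$. In case (b), $wv\le wy-(m-1)/m\le0$. ∎

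Starting from $\frac1q\mathbf 1\in Q$, case (a) yields

$$
\tfrac1q\,\theta^{-t}\,\mathbf 1\in Q^{[t]}\quad\text{for all }t.\tag{4.5}
$$

### 4.3. Split cuts: An entropy potential

The factor $1/q$ in (4.5) costs about $q\ln q$ rounds, and it makes (4.5) useless for $s\le q(q-1)$. We now remove it.

**Theorem 4.7.** *There is an absolute constant $\gamma>0$ such that $\gamma\theta^{-t}\mathbf 1\in Q(n,r)^{[t]}$ for all $n$, $r$, and $t$.*

By (4.5), we need only consider $r\ge r_0$ for an absolute constant $r_0$. We choose $r_0$ large enough for the finitely many estimates below that involve only $r$. Put

$$
L:=\ln r,\qquad \eta:=1/L,\qquad B:=\lceil r/L\rceil,\qquad R:=r-B.
$$

For $\xi\ge0$ and $\mu>0$, let $\varphi(\xi,\mu):=\xi\ln(\xi/\mu)$ if $\xi>\mu$, and $\varphi(\xi,\mu):=0$ otherwise. Our potential is

$$
F(x,\mu):=R\ln\mu+\sum_{i=1}^n\varphi(x_i,\mu).
$$

One may think of $\mu$ as a reference level. Coordinates below it are free, and coordinates above it are charged their relative entropy.

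**Lemma 4.8.** *The function $\varphi$ has the following properties.*

(i) *We have $\varphi(\nu\xi,\nu\mu)=\nu\varphi(\xi,\mu)$ and $|\varphi(\xi,\nu\mu)-\varphi(\xi,\mu)|\le\xi|\ln\nu|$ for $\nu>0$.*

(ii) *For $b\ge\mu$, the function $\varphi(\cdot,\mu)$ is convex on $[0,b]$ and has Lipschitz constant $1+\ln(b/\mu)$ there.*

(iii) *If $\xi=p\xi^++(1-p)\xi^-$ with $0<p<1$ and $\xi^\pm\ge0$, then*

$$
0\le p\varphi(\xi^+,\mu)+(1-p)\varphi(\xi^-,\mu)-\varphi(\xi,\mu)\le\tfrac23|\xi^+-\xi^-|.
$$

*Proof.* Parts (i) and (ii) are immediate. For (iii), we call the middle expression the *gap* of $\varphi$. The function

$$
\xi\ln\xi+\max\{\xi-\mu,0\}-\varphi(\xi,\mu)
$$

equals $\xi\ln\xi$ up to $\mu$ and continues along the tangent, so it is convex. The gap of $\varphi$ is therefore at most the sum of the gaps of the first two terms.

By symmetry, let $\xi^+=\xi^-+\sigma$ with $\sigma>0$. The gap of $\max\{\xi-\mu,0\}$ is at most $p(1-p)\sigma\le\sigma/4$. For fixed $\sigma$, the gap of $\xi\ln\xi$ is nonincreasing in $\xi^-$, by concavity of the logarithm. At $\xi^-=0$ it equals $\sigma p\ln(1/p)\le\sigma/e$. Finally, $1/4+1/e<2/3$. ∎

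The next lemma says that one round of split cuts costs at most $1+2\eta$ units of potential.

**Lemma 4.9.** *Let $r\ge r_0$ and $0\le t\le rL$. If $x\in[0,1]^n$ and $\mu>0$ satisfy*

$$
F(x,\mu)\le-2r-(1+2\eta)t,\tag{4.6}
$$

*then $x\in Q^{[t]}$.*

*Proof.* We use induction on $t$, after two reductions.

*Choice of the level.* Let $h(\mu):=\sum_{x_i>\mu}x_i$. This function is nonincreasing and right-continuous, and the right derivative of $F$ with respect to $\ln\mu$ is $R-h(\mu)$. Raising $\mu$ until $h(\mu)\le R$ therefore preserves (4.6). Moreover, $R\ln\mu\le F(x,\mu)\le-2r$. So we may assume

$$
h(\mu)\le R,\qquad \mu\le e^{-2}.
$$

*Very low levels.* Suppose that $\mu\le e^{-2L^2}$. The restriction of $x$ to the coordinates above $\mu$ is a convex combination of $0/1$ vectors with at most $R$ ones. Hence $x$ is dominated by a convex combination of points that equal $1$ on a set $J$ with $|J|\le R$ and equal $\mu$ elsewhere.

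Every $q$-element set has at least $B+1$ elements outside $J$. Thus $Q(n,r)$ contains the copy of $Q(n-|J|,B)$ obtained by fixing the coordinates in $J$ at $1$. We apply (4.5) to this copy. Since

$$
\frac1{B+1}\Big(1+\frac1B\Big)^{-t}\ge\frac1r\,e^{-t/B}\ge e^{-2L^2}\ge\mu,
$$

Lemma 2.1 shows that all these points, and hence $x$, lie in $Q^{[t]}$. From now on, we assume $\ln(1/\mu)\le2L^2$.

*The case $t=0$.* If $x(I)>r$ for a $q$-element set $I$, then $\sum_{i\in I}(1-x_i)<1$. At most one entry in $I$ is then at most $\mu$. This gives $h(\mu)>r-1\ge R$, a contradiction.

*The induction step.* Let $t\ge1$ and $K:=Q^{[t-1]}$. By induction, for $y\in[0,1]^n$ and $\mu'>0$,

$$
F(y,\mu')\le F(x,\mu)+1+2\eta\quad\Longrightarrow\quad y\in K.\tag{4.7}
$$

In particular, $x\in K$. Fix a split with $wx=\beta+p$ and $0<p<1$. We partition the coordinates into

$$
T:=\{i:w_i\ne0,\ x_i\le e^\eta\mu\},\qquad O:=\{i:w_i=0,\ x_i\le\tfrac12\},\qquad Z:=[n]\setminus(T\cup O).
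$$

Every $i\in Z$ has $x_i>e^\eta\mu$, so $x(Z)\le R$. Put

$$
\Gamma:=R-x(Z)+\sum_{i\in O}\varphi(x_i,\mu)\ \ge0.
$$

We distinguish three cases.

*Case 1: $x(T)\ge L$.* Let $d_i:=\operatorname{sgn}(w_i)\,x_i/\sum_{j\in T}|w_j|x_j$ for $i\in T$, and $d_i:=0$ otherwise. Then $wd=1$, $\|d\|_1\le1$, and $|d_i|\le\eta x_i$. Define $x^\pm$ by (4.3). Their coordinates in $T$ lie in $[0,e^{2\eta}\mu]\subseteq[0,1]$. By Lemma 4.8(ii), $F(x^\pm,\mu)\le F(x,\mu)+1+2\eta$. Hence $x^\pm\in K$, and $x$ survives.

In the other two cases $x(T)<L$, and we shall rescale the coordinates in $O$ together with the level. Let $y^{\nu}$ denote the vector $y$ with its coordinates in $O$ multiplied by $\nu$. Note that $wy^\nu=wy$. We claim the following. If $y\in[0,1]^n$ agrees with $x$ on $O$, $\|y-x\|_1\le1$, and $|\nu-1|\le\eta/4$, then $y^\nu\in[0,1]^n$ and

$$
F(y^\nu,\nu\mu)\le F(y,\mu)+\Gamma(\nu-1)+20L|\nu-1|.\tag{4.8}
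$$

The first assertion holds because $x_i\le\frac12$ on $O$. For the second, note that $|\ln\nu|\le2|\nu-1|\le\eta/2$, and let $Z_0:=\{i\in Z:y_i<e^{\eta/2}\mu\}$. For $i\in Z_0$ we have $x_i-y_i\ge(1-e^{-\eta/2})x_i\ge\eta x_i/4$. Hence $x(Z_0)\le4L$, and

$$
|y(Z\setminus Z_0)-x(Z)|\le4L+1,\qquad y(T\cup Z_0)\le5L+1.
$$

In passing from $(y,\mu)$ to $(y^\nu,\nu\mu)$, the term of a coordinate $i\in Z\setminus Z_0$ changes by exactly $-y_i\ln\nu$. By Lemma 4.8(i), the term of $i\in T\cup Z_0$ changes by at most $y_i|\ln\nu|$, and the terms of $O$ are multiplied by $\nu$. The total change of $F$ is thus at most

$$
(R-x(Z))\ln\nu+(\nu-1)\sum_{i\in O}\varphi(x_i,\mu)+(9L+2)|\ln\nu|.
$$

Since $R-x(Z)\ge0$ and $\ln\nu\le\nu-1$, this proves (4.8).

*Case 2: $x(T)<L$ and $\Gamma\ge r^{1/3}$.* Take $x^\pm$ from Lemma 4.5. These points agree with $x$ on $O$. Put

$$
\Delta^\pm:=F(x^\pm,\mu)-F(x,\mu),\qquad \bar\Delta:=p\Delta^++(1-p)\Delta^-.
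$$

Lemma 4.8 gives $|\Delta^\pm|\le1+2L^2$ and $0\le\bar\Delta\le2/3$. So the average cost is small, although one side may be expensive. We equalize the two costs by choosing

$$
\nu^\pm:=1-\frac{\Delta^\pm-\bar\Delta}{\Gamma}.
$$

Then $p\nu^++(1-p)\nu^-=1$ and $|\nu^\pm-1|\le(2+2L^2)r^{-1/3}\le\eta/4$. The points $y^\pm:=(x^\pm)^{\nu^\pm}$ lie on the two sides of the split, and $x=py^++(1-p)y^-$. By (4.8),

$$
F(y^\pm,\nu^\pm\mu)\le F(x,\mu)+\bar\Delta+20L(2+2L^2)r^{-1/3}\le F(x,\mu)+1.
$$

Hence $y^\pm\in K$, and $x$ survives.

*Case 3: $x(T)<L$ and $\Gamma<r^{1/3}$.* Here we use a point of the integer hull. By (4.6),

$$
-2r\ge F(x,\mu)\ge-(R-x(Z))\ln\frac1\mu-\sum_{i\in Z}x_i\ln\frac1{x_i}.
$$

We have $(R-x(Z))\ln(1/\mu)\le2L^2r^{1/3}$, and the coordinates with $x_i>\frac12$ contribute at most $r\ln2$ to the last sum. So the set $Z_1:=\{i\in Z:x_i\le\frac12\}$ contributes at least $r$. As $\ln(1/x_i)\le2L^2$ on $Z$, we obtain

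$$
x(Z_1)\ge r/(2L^2)\ge2\sqrt r.
$$

All $i\in Z_1$ have $w_i\ne0$. After replacing $(w,\beta)$ by $(-w,-\beta-1)$ if necessary, the set $G:=\{i\in Z_1:w_i>0\}$ satisfies $x(G)\ge\sqrt r$. Let $g_i:=\sqrt r\,x_i/x(G)$ for $i\in G$, and $g_i:=0$ otherwise. Then $0\le g\le x$ and $wg\ge g([n])=\sqrt r$.

Let $z$ equal $x+g$ on $T\cup Z$ and $0$ on $O$. Then $z\in[0,1]^n$ and $z([n])\le L+R+\sqrt r\le r$. Therefore $z\in Q_{\mathrm I}\subseteq K$, and $wz=wx+wg\ge\beta+1$.

Put $\varepsilon:=r^{-1/2}$ and $\nu:=1/(1-\varepsilon)$. Then $x=\varepsilon z+(1-\varepsilon)v$ for

$$
v:=x^\nu-\varepsilon\nu g.
$$

We have $0\le v\le x^\nu$ and $wv\le wx-1<\beta$. Finally, $\nu-1\le2r^{-1/2}\le\eta/4$, so (4.8) gives

$$
F(x^\nu,\nu\mu)\le F(x,\mu)+2(r^{1/3}+20L)r^{-1/2}\le F(x,\mu)+1.
$$

Hence $x^\nu\in K$, and so $v\in K$. Again $x$ survives. ∎

*Proof of Theorem 4.7.* Let $r\ge r_0$ and $t\le rL$, and put $\mu:=e^{-9-t/r}$. We have $R\ge(1-2\eta)r$, $\eta t\le r$, and $\eta\le1/6$. Therefore

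$$
F(\mu\mathbf 1,\mu)=R\ln\mu\le-(1-2\eta)(9r+t)\le-2r-(1+2\eta)t.
$$

Lemma 4.9 gives $\mu\mathbf 1\in Q^{[t]}$. Since $t/r\le t/q+1\le t\ln\theta+1$, we have $\mu\ge e^{-10}\theta^{-t}$.

For $t=\lfloor rL\rfloor$ we have $\mu\le1/r$, and Lemma 4.6(a) applies from then on. Thus $e^{-10}\theta^{-t}\mathbf 1\in Q^{[t]}$ for all $t$. Together with (4.5) for $r<r_0$, this proves the theorem with $\gamma:=\min\{e^{-10},1/r_0\}$. ∎

### 4.4. Proof of Theorem 4.1

The upper bounds in (i) and (iv) follow from Theorem 3.2 and Lemma 2.2.

For the lower bounds, let $Q=Q(k,r)$. Given $y\in Q$, put $x_{u_i}:=y_i$, put $x_u:=1$ for the other nodes of $W$, and put $x_u:=0$ outside $W$. An edge $H\not\subseteq W$ contains a node of value $0$. An edge $H\subseteq W$ contains $q$ representatives, whose values sum to at most $q-1$. In both cases $x(H)\le|H|-1$, so $x\in P$.

By Lemma 2.1(i), this embedding maps $Q^{(t)}$ into $P^{(t)}$ and $Q^{[t]}$ into $P^{[t]}$. On the embedded points, both (3.1) and (3.2) read

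$$
y([k])\le\lfloor kr/s\rfloor.\tag{4.9}
$$

The point $\lambda\mathbf 1$ violates (4.9) whenever $\lambda>r/s$.

(i) Lemma 4.3 gives $\theta^{-\delta-1}\le r/s$, that is, $\delta\ge\Lambda$.

(ii) Theorem 4.7 gives $\gamma\theta^{-\delta^*}\le r/s<q/s$. Since $\ln\theta\ge1/q$, we get $\delta^*\ge\Lambda-Cq$ with $C:=\ln(1/\gamma)$. The point in (4.4) violates (4.9) for every $t<r(s-q)/s$, which gives the other bound.

For the order of magnitude, let $\omega:=\ln(s/q)>0$, so that $q\omega/2\le\Lambda\le q\omega$. If $s\le2q$, then $\delta\le s-q+1\le2(s-q)\le4q\omega$. If $s>2q$, then $\delta\le q\omega+q+1=O(q\omega)$. If $\omega\ge4C$, then $\delta^*\ge\Lambda-Cq\ge q\omega/4$. If $\omega<4C$, then $\delta^*\ge r(1-e^{-\omega})\ge e^{-4C}r\omega$.

(iii) We may assume $D(s,q)\ge1$. Put $t:=D(s,q)-1$. Then $m_t<s$, so $(r/m_t)\mathbf 1$ violates (4.9). If $q=2$, this point lies in $Q^{[t]}$ by Lemma 4.6(b) and induction. If $q\le8$ and $s\ge2q-1$, then $t\ge r-1$, and it lies in $Q^{(t)}$ by Proposition 4.4.

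(iv) In view of (iii), only the range $q<k<2q$ remains. There $D(k,q)=k-q$ by Lemma 2.2. Let $y$ have $2q-k-1$ entries equal to $1$ and all other entries equal to $\frac12$. Lemma 4.2 gives $y\in Q^{[k-q-1]}$, while $y([k])=q-\frac12>r$. Hence $\delta\ge\delta^*\ge k-q$. ∎

## 5. Special polytopes

Three known classes of inequalities are generalized $(k,2)$-clique inequalities that satisfy the hypothesis of [12, Theorem 4.12]; see [12, section 4.2]. They are therefore clean, and Theorem 4.1(iv) applies.

**Corollary 5.1.** *Relative to the linear relaxation of (1.1), each of the following has depth and split depth exactly $\lceil\log_2(k-1)\rceil$: the clique inequalities on $k$ nodes of the node packing polytope, the $k$-fence inequalities of the acyclic subdigraph polytope, and the $(1,k)$-2-partition inequalities of the clique partitioning polytope.*

For node packing, the depth is Hartmann's result [9], and [1] gives the split depth to within one round.

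For larger $q$, consider the independence system whose circuits are the $q$-element subsets of the windows $J_1,\dots,J_k$. This is Laurent's antiweb [11], and it is clean. For $s>q$, its inequality $x([k])\le\lfloor k(q-1)/s\rfloor$ thus needs $\Theta(q\log(s/q))$ rounds of either kind of cut. Complementing variables preserves both closures. The same conclusion therefore holds for the corresponding rose inequalities of the set covering polytope [14].

## 6. Concluding remarks

For clean generalized antiwebs, the depth obtained by averaging and rounding is within $O(q)$ of the optimum, even if arbitrary split cuts are allowed. We have not tried to optimize the constant $C$, and the value given by our proof is large.

The exact depth of clean generalized cliques remains open for $q\ge9$ and $k\ge2q$. The proof of Proposition 4.4 does not extend to $q=9$, since (4.1) fails for $(r,m,\beta)=(8,21,9)$. We also do not know whether depth and split depth differ for some clean generalized clique. By Theorem 4.1, this would require $q\ge3$ and $k\ge2q$, and the difference would be $O(q)$.
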